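# A Short Convergence Proof for Multigrid Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Key Words:** Multigrid, temporal difference learning, almost sure convergence, Markov noise.

## Abstract

We give an elementary proof of the theorem of Ziv and Shimkin that Simultaneous Multigrid TD(λ) converges with probability 1 to the fixed point of TD(λ). The proof appends a constant coordinate to the error vector and follows the logarithm of its length. The noise then acts only through a unit vector, so the iterates need not be shown to be bounded beforehand. No ODE approximation, Poisson equation, stopping time, division of time into blocks, or martingale convergence theorem is needed. The argument covers every λ ∈ [0,1] and all deterministic Robbins–Monro gains, monotone or not.

## 1. Introduction

The TD(λ) algorithm (Sutton, 1988) estimates the value function of a fixed policy from a single trajectory. Ziv and Shimkin (2005) proposed to accelerate it with corrections computed on a hierarchy of coarser basis functions. Their main result (Theorem 2 there) is that the simultaneous version of this scheme, SimMGTD(λ), converges to the same point as TD(λ). They outline a proof which writes the algorithm as TD(λ) with a matrix gain and then follows the ODE analysis of Tsitsiklis and Van Roy (1997). That analysis rests in turn on a general stochastic approximation theorem of Benveniste, Métivier and Priouret (1990).

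The main difficulty is that the noise is correlated in time and grows with the iterate, which is not known to be bounded. We remove the growth by measuring the error $e$ with $\log(1+|e|^2)$. To first order, the increment of this function depends only on the direction of the vector $(e,1)$. That direction is bounded and moves slowly, however large $e$ may be. A single telescoping sum then handles the correlations.

Several other routes to TD convergence are known. Bertsekas and Tsitsiklis (1996, Proposition 4.8) and Qian, Xie, Liu and Zhang (2024) group time into blocks and apply a supermartingale theorem. Zhang (2025) chose this route for a formal verification of TD(0) with gains $(t+2)^{-\nu}$, $2/3<\nu<1$. Liu, Chen and Zhang (2025) prove boundedness through ODE limits of rescaled iterates. Pathwise results for linear recursions (e.g., Kouritzin, 1996) take a strong law for the coefficients as their input. The hypotheses closest to ours are those of Kara (2026, Proposition 1), whose proof uses a Poisson-type decomposition, stopping times, a maximal inequality, supermartingale convergence and a separate boundedness lemma. Several of these works treat more general problems, but the present theorem needs none of this machinery.

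The ingredients of our proof have precedents. Studying a random linear system through its log-length and direction is classical (Khasminskii, 1967). Conditioning on the past to decouple an iterate from Markov noise is standard in mean-square analyses of TD (Bhandari, Russo & Singal, 2018; Srikant & Ying, 2019; Mitra, 2024). The closest overall plan is that of Sun, Sun and Yin (2018), who combine weighted summability with slow variation for Markov chain gradient descent with bounded gradients. Our contribution is to observe that normalizing $(e,1)$ supplies the boundedness this plan requires, and to derive a short complete proof from that observation.

Sections 2 and 3 set up the hierarchy and the Markov model, and prove two standard facts about TD(λ). Section 4 contains the algorithm and the convergence proof, and Section 5 closes with some remarks.

## 2. Multigrid Basics

The resolution levels are $\ell=0,\dots,\ell_{\max}$. Level $\ell$ has dimension $n_\ell$, and the finest level has $n_0=K$. Adjacent levels are linked by fixed *interpolators* $\mathbf I_{\ell+1}^{\ell}$, which may be arbitrary real $n_\ell\times n_{\ell+1}$ matrices. Interpolation from level $\ell$ to level 0 is given by

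$$\mathbf J_0=\mathbf I,\qquad \mathbf J_\ell=\mathbf I_1^0\,\mathbf I_2^1\cdots\mathbf I_\ell^{\ell-1}.$$

A fine-level feature vector $\phi(s)\in\mathbb R^K$ induces the feature vector $\phi_\ell(s)=\mathbf J_\ell^T\phi(s)$ at level $\ell$.

Throughout, $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\langle\mathbf X,\mathbf Y\rangle=\operatorname{tr}(\mathbf X^T\mathbf Y)$.

## 3. MDPs and the TD(λ) Algorithm

Fix a stationary policy in a Markov Decision Process with finitely many states and discount factor $\gamma\in(0,1)$. The states $s_0,s_1,\dots$ form a Markov chain with transition matrix $\mathbf P$ and arbitrary initial law. The chain is assumed irreducible and aperiodic. Hence it has a stationary distribution $q>0$, and there are $\kappa<\infty$ and $\rho\in(0,1)$ such that

$$|\mathbf P^n(s,s')-q(s')|\le\kappa\rho^n\qquad\text{for all } s,s' \text{ and } n\ge0 \tag{1}$$

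(Levin & Peres, 2017, Theorem 4.9). This is the only result we quote. Increasing $\rho$ if necessary, we take $\rho\ge\gamma$.

The reward at time $t$ is $g_t=g(s_t,a_t)$, and $\mathbf g$ is the vector of mean rewards at the different states. As usual, the reward at each state has a finite second moment, which is automatic for a finite action set. We write $\mathcal F_t=\sigma(s_0,a_0,\dots,s_{t-1},a_{t-1},s_t)$.

Let $\mathbf D=\operatorname{diag}(q)$, let $\mathbf\Phi$ be the matrix with rows $\phi(s)^T$, and fix $\lambda\in[0,1]$. Put

$$\mathbf z_t=\sum_{j=0}^t(\gamma\lambda)^j\phi(s_{t-j}),\qquad \psi_t=\phi(s_t)-\gamma\phi(s_{t+1}),\qquad \mathbf A_t=\mathbf z_t\psi_t^T,\qquad \mathbf b_t=\mathbf z_tg_t .$$

TD(λ) is the iteration $\theta_{t+1}=\theta_t+\alpha_t(\mathbf b_t-\mathbf A_t\theta_t)$. Its fixed point $\theta^*$ is defined by $\mathbf A\theta^*=\mathbf b$, where

$$\mathbf A=\mathbf\Phi^T\mathbf D(\mathbf I-\gamma\lambda\mathbf P)^{-1}(\mathbf I-\gamma\mathbf P)\mathbf\Phi,\qquad \mathbf b=\mathbf\Phi^T\mathbf D(\mathbf I-\gamma\lambda\mathbf P)^{-1}\mathbf g. \tag{2}$$

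(Equation (3) of Ziv and Shimkin interchanges $\mathbf D$ and $(\mathbf I-\gamma\lambda\mathbf P)^{-1}$ in $\mathbf A$. This is a misprint: the limit of TD(λ) is given by (2), as Theorem 1 below confirms.)

The next two lemmas are essentially due to Tsitsiklis and Van Roy (1997).

**Lemma 1.** *If the columns of $\mathbf\Phi$ are linearly independent, then $y^T\mathbf Ay>0$ for all $y\neq0$. In particular, $\theta^*$ exists and is unique.*

**Proof.** Write $\|v\|_q^2=v^T\mathbf Dv$. Jensen's inequality and the stationarity of $q$ give $\|\mathbf Pv\|_q\le\|v\|_q$. Take $v=(\mathbf I-\gamma\lambda\mathbf P)^{-1}\mathbf\Phi y\ne0$. Expanding and applying Cauchy–Schwarz to the cross terms,

$$y^T\mathbf Ay=(v-\gamma\lambda\mathbf Pv)^T\mathbf D(v-\gamma\mathbf Pv)\ge\big(\|v\|_q-\gamma\lambda\|\mathbf Pv\|_q\big)\big(\|v\|_q-\gamma\|\mathbf Pv\|_q\big)>0.\qquad\square$$

**Lemma 2.** *Let $\mathbf B_t=[\mathbf A_t,\mathbf b_t]$ and $\mathbf B=[\mathbf A,\mathbf b]$. For $0\le k\le t$ and $n=t-k$,*

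$$\mathbb E\big[|\mathbf B_t|^2\mid\mathcal F_t\big]=O(1),\qquad \mathbb E[\mathbf B_t\mid\mathcal F_k]=\mathbf B+O\big((n+1)\rho^n\big),$$

*where the implied constants are deterministic and independent of $k$ and $t$.*

**Proof.** The first bound holds because $\mathbf z_t$, $\psi_t$ and $\mathbb E[g_t^2\mid\mathcal F_t]$ are uniformly bounded. For the second, let $\mathbf G=[(\mathbf I-\gamma\mathbf P)\mathbf\Phi,\ \mathbf g]$, with rows $\mathbf G(s)$. Then $\mathbb E[\mathbf B_t\mid\mathcal F_t]=\mathbf z_t\mathbf G(s_t)$, so we must compare

$$\mathbb E[\mathbf B_t\mid\mathcal F_k]=\sum_{j=0}^t(\gamma\lambda)^j\,\mathbb E[\phi(s_{t-j})\mathbf G(s_t)\mid\mathcal F_k]\qquad\text{with}\qquad\mathbf B=\sum_{j=0}^\infty(\gamma\lambda)^j\,\mathbf\Phi^T\mathbf D\mathbf P^j\mathbf G.$$

The matrices $\mathbf P^j\mathbf G$ are bounded and $\gamma\lambda\le\rho$, so the terms with $j>n$ total $O(\rho^n)$ in each sum. For $j\le n$, the Markov property and (1) give

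$$\mathbb E[\phi(s_{t-j})\mathbf G(s_t)\mid\mathcal F_k]=\sum_s\mathbf P^{n-j}(s_k,s)\,\phi(s)\,(\mathbf P^j\mathbf G)(s)=\mathbf\Phi^T\mathbf D\mathbf P^j\mathbf G+O(\rho^{n-j}).$$

After multiplication by $(\gamma\lambda)^j$, each of these $n+1$ errors is $O(\rho^n)$. □

## 4. Multigrid Temporal Difference Learning

### 4.1 The SimMGTD(λ) algorithm

Table 1 gives the algorithm of Ziv and Shimkin, with its recursive calls written as a loop. Here $\theta_t$ is the fine-level parameter at time $t$. For $\ell\ge1$, $\mathbf w_{\ell,t}$ is the coarse-level parameter, which is rebuilt from zero at every step.

**Table 1: Simultaneous Multigrid TD(λ)**

> Start from any $\theta_0\in\mathbb R^K$, with $\mathbf z_{\ell,-1}=\mathbf 0$ at every level. For $t=0,1,\dots$:
>
> 1. Form the fine-level temporal difference $d_t=g_t-\psi_t^T\theta_t$.
> 2. At every level, set $\mathbf z_{\ell,t}=\gamma\lambda\,\mathbf z_{\ell,t-1}+\phi_\ell(s_t)$.
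> 3. For $\ell=\ell_{\max},\dots,0$, set $\mathbf w_{\ell,t}=\alpha_{\ell,t}\,\mathbf z_{\ell,t}\,d_t+\mathbf I_{\ell+1}^{\ell}\mathbf w_{\ell+1,t}$, omitting the last term when $\ell=\ell_{\max}$.
> 4. Set $\theta_{t+1}=\theta_t+\mathbf w_{0,t}$.

The following reformulation is theirs, and we include its proof.

**Lemma 3.** *If $\alpha_{\ell,t}=\beta_\ell\alpha_t$ with all $\beta_\ell\ge0$ and $\beta_0>0$, then*

$$\theta_{t+1}=\theta_t+\alpha_t\mathbf C(\mathbf b_t-\mathbf A_t\theta_t),$$

*where $\mathbf C=\sum_\ell\beta_\ell\mathbf J_\ell\mathbf J_\ell^T$ is symmetric and positive definite.*

**Proof.** Line 2 of the table gives $\mathbf z_{\ell,t}=\mathbf J_\ell^T\mathbf z_t$. Line 3 then gives $\mathbf w_{0,t}=\sum_\ell\alpha_{\ell,t}\mathbf J_\ell\mathbf z_{\ell,t}d_t=\alpha_t\mathbf C\mathbf z_td_t$, and $\mathbf z_td_t=\mathbf b_t-\mathbf A_t\theta_t$. Every term of $\mathbf C$ is symmetric positive semidefinite, and the first is $\beta_0\mathbf I$. □

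### 4.2 Convergence of the algorithm

**Theorem 1** *(Ziv & Shimkin, 2005, Theorem 2). In the model of Section 3, suppose that*

*(i) $\alpha_{\ell,t}=\beta_\ell\alpha_t$, with all $\beta_\ell\ge0$ and $\beta_0>0$;*

*(ii) $(\alpha_t)$ is a sequence of positive numbers with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$;*

*(iii) the columns of $\mathbf\Phi$ are linearly independent.*

*Then the parameter $\theta_t$ of SimMGTD(λ) converges w.p. 1 to $\theta^*=\mathbf A^{-1}\mathbf b$, which is also the limit of standard TD(λ).*

**Proof.** TD(λ) is the special case $\ell_{\max}=0$, $\beta_0=1$, so it suffices to treat SimMGTD(λ). Let $\mathbf R=\mathbf C^{1/2}$ and $e_t=\mathbf R^{-1}(\theta_t-\theta^*)$, and define

$$x_t=\begin{pmatrix}e_t\\1\end{pmatrix},\qquad \mathbf M_t=\begin{pmatrix}\mathbf R\mathbf A_t\mathbf R&\mathbf R(\mathbf A_t\theta^*-\mathbf b_t)\\0&0\end{pmatrix},\qquad \mathbf M=\begin{pmatrix}\mathbf R\mathbf A\mathbf R&0\\0&0\end{pmatrix}.$$

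Lemma 3 becomes $x_{t+1}=x_t-\alpha_t\mathbf M_tx_t$. The matrix $\mathbf M_t$ is a fixed linear function of $\mathbf B_t$, and the same function sends $\mathbf B$ to $\mathbf M$. By Lemma 2 there are therefore constants $L$ and $r_n$, with $\sum_nr_n<\infty$, such that

$$\mathbb E\big[|\mathbf M_t|^2\mid\mathcal F_t\big]\le L^2,\qquad\big|\mathbb E[\mathbf M_t-\mathbf M\mid\mathcal F_k]\big|\le r_{t-k}\quad(0\le k\le t). \tag{3}$$

We record the direction of $x_t$ and the size of the error by the $\mathcal F_t$-measurable quantities

$$\mathbf U_t=\frac{x_tx_t^T}{|x_t|^2},\qquad h_t=\frac{|e_t|^2}{1+|e_t|^2}.$$

Then $|\mathbf U_t|=1$, and Lemma 1 gives $\langle\mathbf M,\mathbf U_t\rangle\ge c\,h_t$ for some constant $c>0$. We must show that $h_t\to0$.

*Step 1: The direction moves slowly.* For nonzero vectors $x,y$, the unit vectors $u=x/|x|$ and $v=y/|y|$ satisfy

$$|vv^T-uu^T|\le2|v-u|\le4\,|y-x|/|x|$$

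by the triangle inequality. Since the last diagonal entry of $\mathbf U_t$ is $1-h_t$, it follows that

$$|h_{t+1}-h_t|\le|\mathbf U_{t+1}-\mathbf U_t|\le4\alpha_t|\mathbf M_t|. \tag{4}$$

*Step 2: The total bias is finite.* Let $\varepsilon_t=\mathbb E\langle\mathbf M_t-\mathbf M,\mathbf U_t\rangle$. Substitute $\mathbf U_t=\mathbf U_0+\sum_{k=1}^t(\mathbf U_k-\mathbf U_{k-1})$, and condition the initial term on $\mathcal F_0$ and the $k$-th increment on $\mathcal F_k$. By (3) and (4),

$$|\varepsilon_t|\le r_t+4L\sum_{k=1}^tr_{t-k}\,\alpha_{k-1}.$$

Multiply by $\alpha_t$, sum over $t$, and collect the coefficient of each $r_n$:

$$\sum_{t\ge0}\alpha_t|\varepsilon_t|\le\sum_{n\ge0}r_n\Big(\alpha_n+4L\sum_{k\ge1}\alpha_{k+n}\alpha_{k-1}\Big)<\infty. \tag{5}$$

The right side is finite because $\alpha_n$ is bounded and, by Cauchy–Schwarz, the inner sum is at most $\sum_k\alpha_k^2$.

*Step 3: The weighted error is summable.* The inequality $\log a\le a-1$ gives

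$$\log\frac{|x_{t+1}|^2}{|x_t|^2}\le\frac{|x_t-\alpha_t\mathbf M_tx_t|^2}{|x_t|^2}-1\le-2\alpha_t\langle\mathbf M_t,\mathbf U_t\rangle+\alpha_t^2|\mathbf M_t|^2.$$

Sum over $t<T$, use $|x_T|\ge1$, and take expectations. Since $\mathbb E\langle\mathbf M_t,\mathbf U_t\rangle\ge c\,\mathbb Eh_t-|\varepsilon_t|$, letting $T\to\infty$ and using (5) yields

$$2c\sum_t\alpha_t\,\mathbb Eh_t\le\log|x_0|^2+2\sum_t\alpha_t|\varepsilon_t|+L^2\sum_t\alpha_t^2<\infty. \tag{6}$$

*Step 4: The error tends to zero.* We have $|h_{t+1}^2-h_t^2|\le2h_t|h_{t+1}-h_t|+|h_{t+1}-h_t|^2$. Applying (4), conditioning on $\mathcal F_t$ with (3), and then using (6),

$$\sum_t\mathbb E\,|h_{t+1}^2-h_t^2|\le8L\sum_t\alpha_t\,\mathbb Eh_t+16L^2\sum_t\alpha_t^2<\infty.$$

A nonnegative series with finite expectation is finite w.p. 1. Thus, w.p. 1,

$$\sum_t|h_{t+1}^2-h_t^2|<\infty\qquad\text{and}\qquad\sum_t\alpha_th_t<\infty.$$

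The first bound shows that $h_t$ converges. The second, together with $\sum_t\alpha_t=\infty$, forces its limit to be 0. Hence $|e_t|^2=h_t/(1-h_t)\to0$, and $\theta_t\to\theta^*$. □

## 5. Concluding Remarks

The original statement writes $\theta_\ell$ for the convergent vector. It must be read as the fine-level parameter, the only one carried from one step to the next. The coarse-level parameters tend to zero. Indeed, $\sum_t\alpha_t^2\mathbb Eg_t^2<\infty$ and the convergence of $\theta_t$ give $\alpha_td_t\to0$ w.p. 1, and the traces are bounded, so every $\mathbf w_{\ell,t}\to0$.

The original outline passes from stability of $\mathbf A$ to stability of $\mathbf C\mathbf A$. This step is justified by the positivity in Lemma 1, and does not follow from the eigenvalues of $\mathbf A$ alone. For example, $\begin{pmatrix}-1&2\\-2&3\end{pmatrix}$ has both eigenvalues equal to 1, yet its product with $\operatorname{diag}(4,1)$ has negative trace.

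Finally, Steps 1–4 use the Markov chain only through (3). They therefore apply to any linear recursion whose mean matrix has positive definite symmetric part and whose coefficients satisfy those two bounds. They also never take differences of consecutive gains, which is why the monotonicity assumed by Tsitsiklis and Van Roy (1997) is not needed.
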